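# Euclidean Guarantees for Compressive Sensing Using Graphs of Subpolynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract—** Sparse bipartite graphs allow fast compressive sensing of signals of length $n$ with $k=\Theta(n)$ significant entries, but they have not matched the Euclidean error bound of dense matrices. Earlier constructions need degree $n^{\Omega(1)}$ to attain it, and random sparse matrices provably need as much. We show that for every fixed $r\in(0,1)$ and all large $n$ there is a 0/1 matrix with at most $rn$ rows, and only $\exp(O(\sqrt{\log n}\,(\log\log n)^2))=n^{o(1)}$ ones in each row and column, whose null space is a Euclidean section of $\ell_1^n$ with constant distortion. From noiseless measurements, basis pursuit then achieves the $\ell_2/\ell_1$ guarantee for all signals, with $k$ proportional to $n$. An iterative algorithm achieves it up to a constant factor at cost $n^{1+o(1)}$ per bit of accuracy, and amplifies measurement noise by at most $n^{o(1)}$. The construction is probabilistic. We also prove that no 0/1 matrix of bounded degree attains the guarantee in this regime.

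## I. INTRODUCTION

Compressive sensing recovers a nearly sparse vector from an underdetermined system of linear equations. The founding results of Candès, Romberg and Tao [2] and Donoho [3] use dense random matrices and bound the error in the Euclidean norm. Xu and Hassibi [1] showed that, for exactly sparse signals, the adjacency matrix of a bounded-degree expander suffices. Their decoder runs in $O(n)$ time even when a constant fraction of the $n$ entries is nonzero. They treated approximately sparse signals only in a two-level model, and left the general case for future work. The underlying question is whether a sparse graph can be as accurate as a dense matrix.

In weaker norms, it can. Expanders give $\ell_1$ error bounds with linear programming [4] and with fast combinatorial decoders [5]. Sparse matrices also have the corresponding null space property in $\ell_p$ for every $p<2$ [6], [7].

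The Euclidean case has resisted. For $k=\Theta(n)$ it amounts to asking that the $\ell_1$ and $\ell_2$ norms be proportional on the null space, up to a constant factor called the distortion [8], [9]. Guruswami, Lee and Wigderson [10], building on [11], obtained distortion $n^{O(1/\log s)}$ with $s$ nonzero entries per row. Indyk and Szarek [12] obtained a similar trade-off from tensor products. Both need $s=n^{\Omega(1)}$ for constant distortion.

It was asked in [10] whether constant distortion is possible with bounded, or even polylogarithmic, $s$; see [7, Question 1]. Guruswami, Manohar and Mosheiff [7] proved that random signed biregular matrices have distortion $n^{\Omega(1/\log s)}$. They presented this as evidence that the known trade-off is inherent to sparse constructions. There are also sparsity lower bounds for the restricted isometry property [13], [14], but these do not constrain the null space.

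In this paper we show that the trade-off is not inherent. Fix a ratio $r\in(0,1)$ of measurements to unknowns, and let $n$ be large.

- There are 0/1 matrices with constant distortion and degree $\exp(O(\sqrt{\log n}(\log\log n)^2))$ (Theorem 1). They admit stable recovery of all signals at linear sparsity by a fast iterative algorithm (Theorem 3).
- For every sufficiently large $s$, constant or not, there are 0/1 matrices of degree at most $s$ with distortion $O(n^{O((\log\log s)^4/\log^2 s)})$ (Theorem 2). The exponent is nearly the square of the one attained by random sparse matrices.
- Integer matrices whose rows have $\ell_1$ norm at most $s$ have distortion $\Omega(\sqrt{\log\log n/\log s})$ (Theorem 4). This answers the bounded-degree question of [10] negatively for bounded integer entries.

The matrices of Theorem 1 are not explicit, and the decoder is not $O(n)$. We do not settle the polylogarithmic case of the question.

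The main idea is that a small fraction of sparse parity checks can turn every row of the Walsh–Hadamard matrix into a sparse row. This is a form of the non-rigidity discovered by Alman and Williams [15]; see also [16]. Their theorem writes the matrix as sparse plus low rank. We need a decomposition in which the low-rank part is itself determined by few *sparse* measurements. The other ingredients are the theorem of Rudelson and Vershynin [17], the expander argument of [10], [11], and a conversion to 0/1 entries inspired by Lindström's use of Möbius functions [18]. The lower bound borrows an eigenvalue count from Lück [19].

Section II formulates the problem. Section III constructs the graphs, Section IV gives the recovery algorithm, and Section V proves the lower bound.

## II. BACKGROUND AND PROBLEM FORMULATION

We observe $y=Ax$, where $x\in\mathbb R^n$ and $A$ has at most $rn$ rows. A 0/1 matrix $A$ is the adjacency matrix of a bipartite graph between variable nodes and check nodes. We say that a matrix has *degree at most $s$* if every row and every column has at most $s$ nonzero entries.

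Let $\sigma_k(x)$ be the $\ell_1$ norm of $x$ after its $k$ largest entries in absolute value are removed. The Euclidean, or $\ell_2/\ell_1$, guarantee requires an estimate $\hat x$ with

$$\|\hat x-x\|_2\le C\,\frac{\sigma_k(x)}{\sqrt k}\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

We are interested in $k=\Theta(n)$. The *distortion* of $A$ is

$$\Delta(A)=\max_{z\in\ker A,\ z\ne0}\frac{\sqrt n\,\|z\|_2}{\|z\|_1}\ \ge 1.$$

A decoder satisfying (1) returns $0$ when $y=0$. Applying (1) to null vectors therefore gives $\Delta(A)\le C\sqrt{n/k}$, so bounded distortion is necessary. Section IV contains the converse for our matrices. The question is how small the degree of $A$ can be while $\Delta(A)$ stays bounded.

Logarithms are natural, and all constants depend only on $r$ unless stated otherwise. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $z_I$ for the restriction of $z$ to $I$. Costs count real arithmetic operations, comparisons and square roots.

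## III. SPARSE GRAPHS WITH EUCLIDEAN NULL SPACES

### A. Stable Matrices and Expander Graphs

**Definition 1 (Stability).** *For $K\ge1$, a matrix $\Phi$ is $(k,K)$-stable if, for every vector $z$ and every set $I$ of at most $k$ coordinates,*

$$\|z\|_2\le K\big(\|z_{I^c}\|_2+\|\Phi z\|_2\big).$$

Stability is preserved when columns are deleted. If $I$ holds the $\lfloor k\rfloor$ largest entries of $z$, every other entry is at most $\|z\|_1/k$ in absolute value. Hence stability implies

$$\|z\|_2\le K\|z\|_1/\sqrt k+K\|\Phi z\|_2. \tag{2}$$

Suppose that $\|\Phi\|\le b$, and that $\|\Phi z\|_2\ge a\|z\|_2$ for all $k$-sparse $z$. Then $a\|z_I\|_2\le\|\Phi z\|_2+b\|z_{I^c}\|_2$, so $\Phi$ is $(k,\,1+(1+b)/a)$-stable.

Let $N=4^w$. Index the rows and columns of the orthogonal Walsh–Hadamard matrix $H$ by the subsets of $\{1,\dots,2w\}$, so that

$$H_{TS}=2^{-w}(-1)^{|S\cap T|}.$$

We use four known facts. In the first two, $\rho\in(0,1/2)$ is fixed.

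**(F1)** For large $N$ there is a set $\Omega$ of at most $2\rho N$ rows such that $\|H_\Omega z\|_2\ge\frac12\sqrt\rho\,\|z\|_2$ whenever $z$ has at most $N/\log^5N$ nonzero entries. This follows from [17] by keeping each row independently with probability $\rho$. Since $\|H_\Omega\|\le1$, the matrix $H_\Omega$ is $(N/\log^5N,K_1)$-stable with $K_1=K_1(\rho)$.

**(F2)** There are $\delta\in(0,1)$ and $K_2$, depending only on $\rho$, with the following property. For all large $d$ there is a $\lfloor\rho d\rfloor\times d$ sign matrix $B_0$ such that $B=B_0/\sqrt d$ is $(\delta d,K_2)$-stable and $\|B\|=O(1)$. This follows from the restricted isometry and norm bounds for random sign matrices [20, Ch. 9], [21, Sec. 4.4].

**(F3)** For all $d\ge3$ and all $v$ there is a $d$-regular bipartite Ramanujan multigraph with $v$ vertices on each side [22]. By the expander mixing lemma, a left set $U$ and a right set $U'$ are joined by at most $d|U||U'|/v+2\sqrt{d|U||U'|}$ edges.

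**(F4)** Let $h\le\ell\le2w-h$, and let $W_\ell$ be the inclusion matrix of $h$-subsets (rows) against $\ell$-subsets (columns) of a $2w$-set. The eigenvalues of $W_\ell W_\ell^T$ are $\binom{\ell-i}{h-i}\binom{2w-h-i}{\ell-h}$ for $0\le i\le h$ [23, Ch. 6]. In particular, they are all at least 1.

Given the graph in (F3) and a matrix $B$ with $d$ columns, identify coordinates with the $dv$ edges. Let $\Gamma(B)$ be the Tanner matrix that applies $B$ to the $d$ edges at each vertex. The next lemma is a version of the spread boosting argument of [10], [11].

**Lemma 1 (Shrinking the exceptional set).** *Let $B$ be $(\delta d,K)$-stable. For every set $I$ of at most $\delta^2dv/2$ edges, there is a set $J$ with $|J|\le16|I|/(\delta^3d)$ such that, for all $z$,*

$$\|z_{J^c}\|_2\le2K^2\big(\|z_{I^c}\|_2+\|\Gamma(B)z\|_2\big).$$

*Proof:* Let $U$ be the set of left vertices that meet more than $\delta d$ edges of $I$. Then $|U|\le|I|/(\delta d)\le\delta v/2$. Let $I'$ be the set of all edges at $U$. Apply stability at each left vertex outside $U$, and sum the squares. This gives

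$$\|z_{(I')^c}\|_2\le K\big(\|z_{I^c}\|_2+\|\Gamma(B)z\|_2\big).$$

Next let $U'$ be the set of right vertices that meet more than $\delta d$ edges of $I'$, and let $J$ be the set of all edges at $U'$. The same argument gives the displayed inequality with $(J,I')$ in place of $(I',I)$. Combining the two proves the norm bound.

Finally, (F3) gives

$$\delta d|U'|\le\tfrac12\delta d|U'|+2\sqrt{d|U||U'|}.$$

Therefore $|U'|\le16|U|/(\delta^2d)$, and $|J|=d|U'|\le16|I|/(\delta^3d)$. ∎

### B. The Main Construction

Facts (F1) and (F2), together with one application of Lemma 1, give a stable matrix at linear sparsity. Its Walsh–Hadamard rows are dense. The following lemma replaces them by sparse rows without losing information.

**Lemma 2 (Sparse measurements that determine Walsh coefficients).** *Fix $\rho>0$. For large $w$ there is an integer $t=O(\sqrt w)$ and a decomposition*

$$H=2^{1-t}Z+M_0W \tag{3}$$

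*with the following properties, where the constants depend on $\rho$.*

1. *$W$ is a 0/1 matrix with at most $\rho N$ rows and degree $w^{O(t)}$.*
2. *$Z$ is an integer matrix whose degree and entries are at most $w^{O(t)}$ in absolute value.*
3. *$\|M_0\|\le w^{O(t)}$, and $M_0$ can be applied in $O(w^2N)$ operations.*

*Proof:* Put $t=\lceil a\sqrt w\rceil$ and $h=w-t$, where $a\ge1$ is a constant to be chosen. Call $S$ *central* if $w-t\le|S|\le w+t$. For $w-t\le\ell\le w+t$, define

$$u_\ell(R)=\sum_{S\supseteq R,\ |S|=\ell}x_S .$$

The matrix $W$ measures $x_S$ for every noncentral $S$. It also measures $u_\ell(R)$ for every such $\ell$ and every $R$ with $|R|=h$. Thus $W$ is block diagonal, with an identity block and the blocks $W_\ell$ of (F4). Since $0\le\ell-h\le2t$, its degree is at most $(2w)^{2t}$.

By Hoeffding's inequality, at most $2e^{-a^2}N$ sets are noncentral. Moreover,

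$$\binom{2w}{h}=\binom{2w}{w}\prod_{i=1}^t\Big(1-\frac{2i-1}{w+i}\Big)\le\frac N{\sqrt w}\,e^{-t^2/(2w)} .$$

As $2t+1\le5a\sqrt w$, the matrix $W$ has at most $(2e^{-a^2}+5ae^{-a^2/2})N$ rows. Choose $a$ so that this is at most $\rho N$. This proves 1).

We now define $Z$. If $|T|\le w$, put $T'=T$ and $\epsilon_{T,\ell}=1$. Otherwise put $T'=T^c$ and $\epsilon_{T,\ell}=(-1)^\ell$. In both cases $|T'|\le w$. With $j=|S\cap T'|$, the binomial theorem gives

$$(-1)^{|S\cap T|}=\epsilon_{T,|S|}(1-2)^j=\epsilon_{T,|S|}\sum_{i=0}^j\binom ji(-2)^i. \tag{4}$$

Set $Z_{TS}=0$ for noncentral $S$. For central $S$, set

$$Z_{TS}=\epsilon_{T,|S|}\,2^{-h-1}\sum_{i=h+1}^j\binom ji(-2)^i .$$

This is an integer. Since $j\le w$, every term has $j-i<t$ and $i-h-1<t$. Hence $|Z_{TS}|\le2^t(w+1)^t$.

A nonzero entry requires $j>w-t$, and then

$$|S\mathbin{\triangle}T'|=|S|+|T'|-2j<3t.$$

Each $T'$ arises from at most two sets $T$. So $Z$ has degree at most $2(2w+1)^{3t}$, which proves 2).

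It remains to account for the terms $i\le h$ in (4). Note that $\binom ji$ counts the $i$-subsets of $S\cap T'$. Therefore

$$(Hx)_T-2^{1-t}(Zx)_T=\sum_{S\text{ noncentral}}H_{TS}x_S+2^{-w}\sum_{\ell=w-t}^{w+t}\epsilon_{T,\ell}\sum_{\substack{R\subseteq T'\\|R|\le h}}(-2)^{|R|}u_\ell(R). \tag{5}$$

The values $u_\ell(R)$ with $|R|<h$ follow from those with $|R|=h$ through the recursion

$$(\ell-|R|)\,u_\ell(R)=\sum_{p\notin R}u_\ell(R\cup\{p\}).$$

The right side of (5) is thus a linear function of $Wx$. We call this function $M_0$, and obtain (3).

For each $\ell$, the recursion costs $O(wN)$ operations. So do the sums over subsets, which are computed one ground element at a time. The first sum in (5) is one fast Walsh–Hadamard transform. The total is $O(w^2N)$.

Finally, (F4) gives $WW^T\succeq I$. Consequently

$$\|M_0\|\le\|M_0W\|\le1+\|Z\|\le w^{O(t)},$$

because the norm of a matrix is at most its degree times its largest entry in absolute value. ∎

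To obtain a graph, we must remove the large integer entries. Writing them in binary would multiply the number of rows by an unbounded factor. The next lemma loses essentially only a factor of four.

**Lemma 3 (Conversion to 0/1 entries).** *Let $A_0$ be an integer matrix with $m_0$ rows, degree at most $s_0$, and entries of absolute value at most $2^{\tau-1}$, where $\tau\ge2$ is an integer. Then $A_0=M_2A$, where*

1. *$A$ is a 0/1 matrix with at most $4m_0+s_0^2\tau^\tau$ rows and degree at most $s_0\tau^\tau$;*
2. *$M_2$ has entries in $\{0,\pm1\}$ and degree at most $\tau^\tau$.*

*Proof:* The support of a row meets those of at most $s_0(s_0-1)$ other rows. Greedy coloring therefore divides the rows into at most $s_0^2$ classes, each having pairwise disjoint supports. Split each class into blocks of $(\tau-1)^\tau$ rows, padding its last block with zero rows.

We replace each block by $\tau^\tau$ binary rows. Since $(\tau/(\tau-1))^\tau\le4$, this gives the stated number of rows.

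Label the old rows of a block by $i\in\{1,\dots,\tau-1\}^\tau$ and the new rows by $u\in\{0,\dots,\tau-1\}^\tau$. For each integer $a$ with $|a|\le2^{\tau-1}$, choose $F_a\subseteq\{0,1\}^\tau$ with

$$\sum_{b\in F_a}(-1)^{|b|}=a,$$

where $|b|$ is the Hamming weight. This is possible because there are $2^{\tau-1}$ vectors of each parity.

A column that vanishes on the block stays zero. Any other column has exactly one nonzero entry in the block, say $a$ in row $i$. In new row $u$, give this column a one precisely when

$$\big(\mathbf 1[u_1=i_1],\dots,\mathbf 1[u_\tau=i_\tau]\big)\in F_a.$$

Writing $A_u$ for new row $u$, we claim that old row $j$ equals

$$\sum_{b\in\{0,1\}^\tau}(-1)^{|b|}A_{(b_1j_1,\dots,b_\tau j_\tau)} . \tag{6}$$

Consider the column above. If $j=i$, the vector of indicators equals $b$, so the sum is $a$. If $j_l\ne i_l$ for some $l$, the $l$-th indicator is zero for both values of $b_l$, so the terms cancel in pairs. This proves the claim.

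Equation (6) defines $M_2$, which has degree at most $\tau^\tau$. Each new row is supported within the union of the supports in its block, and each column meets at most $s_0$ blocks. These two observations bound the degree of $A$. ∎

We can now assemble the main result.

**Theorem 1 (Constant distortion with subpolynomial degree).** *For every $r\in(0,1)$ there are positive constants $\delta_0,K,C$ with the following property. Put*

$$s(n)=\exp\big(C\sqrt{\log n}\,(\log\log n)^2\big).$$

*For all sufficiently large $n$, there is a 0/1 matrix $A$ with $n$ columns, at most $rn$ rows and degree at most $s(n)$, such that*

$$\Delta(A)\le C.$$

*Moreover, there is a matrix $M$ with $\|M\|\le s(n)$ such that $\Phi=MA$ is $(\delta_0n,K)$-stable and $\|\Phi\|\le C$. The matrix $M$ can be applied in $O(n\,s(n))$ operations, and $\Phi$ and $\Phi^T$ in $O(n\log^5n)$ operations.*

*Proof:* Choose $N=4^w$ with $n\le N<4n$, and put $\rho=r/84$. Take $\Omega$ from (F1) and $\delta$ from (F2). Let $d$ be the least power of two that is at least $8\delta^{-1}\log^5N$. Take $B$ and $B_0$ from (F2), and the graph from (F3) with $v=N/d$. Define

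$$\Phi=\begin{pmatrix}H_\Omega\\ \Gamma(B)\end{pmatrix},\qquad A_0=\begin{pmatrix}W\\ Z_\Omega\\ \Gamma(B_0)\end{pmatrix}.$$

Then $\|\Phi\|\le1+\sqrt2\|B\|=O(1)$. Both $\Phi$ and $\Phi^T$ can be applied in $O(Nd)$ operations.

Let $|I|\le\delta^2N/2$. Lemma 1 supplies a set $J$ with $|J|\le8N/(\delta d)\le N/\log^5N$. By (F1) and Lemma 1,

$$\|z\|_2\le K_1\big(\|z_{J^c}\|_2+\|H_\Omega z\|_2\big)\le3K_1K_2^2\big(\|z_{I^c}\|_2+\|\Phi z\|_2\big).$$

Thus $\Phi$ is $(\delta_0N,K)$-stable, with $\delta_0=\delta^2/2$ and $K=3K_1K_2^2$.

The integer matrix $A_0$ has at most $\rho N+2\rho N+2\rho N=5\rho N$ rows. Its degree and its entries are bounded by $w^{O(\sqrt w)}$. By (3), we have $\Phi=M_1A_0$, where $\|M_1\|\le w^{O(\sqrt w)}$ and $M_1$ can be applied in $O(w^2N)$ operations.

Apply Lemma 3 to $A_0$ with $\tau=O(\sqrt w\log w)$, so that

$$\tau^\tau=\exp\big(O(\sqrt w\log^2w)\big).$$

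The resulting 0/1 matrix $A$ has at most $20\rho N+o(N)\le21\rho N\le rn$ rows. Put $M=M_1M_2$, so that $\Phi=MA$. For a suitable $C$, the degree of $A$ and the norm of $M$ are at most $s(n)$, and $M$ can be applied in $O(n\,s(n))$ operations.

Delete any $N-n$ columns from both $A$ and $\Phi$. All these properties persist. Since $\ker A\subseteq\ker\Phi$, inequality (2) gives $\Delta(A)\le K/\sqrt{\delta_0}$. ∎

*Remarks:* The only random choices are $\Omega$ and $B_0$. The theorem does not assert that $A$ is a restricted isometry. Its row space contains the rows of the stable matrix $\Phi$, and this is what controls the null space.

Using these graphs as local constraints improves the known trade-off at every large degree.

**Theorem 2 (Trade-off between degree and distortion).** *For every $r\in(0,1)$ there is a constant $C'$ such that, for all $n$ and $s$ sufficiently large in terms of $r$, some 0/1 matrix $A$ with $n$ columns, at most $rn$ rows and degree at most $s$ satisfies*

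$$\Delta(A)\le C'\,n^{C'(\log\log s)^4/\log^2s}.$$

*Proof:* Use Theorem 1 with ratio $r/4$, and put

$$d=\big\lceil\exp\big(c\log^2s/(\log\log s)^4\big)\big\rceil.$$

Choose $c>0$ small enough that $2s(d)\le s$. If $d\ge n$, Theorem 1 at length $n$ already proves the claim.

Otherwise, let $A_d$ and $\Phi_d$ be the matrices of Theorem 1 at length $d$. Put $v=\lceil n/d\rceil$, so that $n\le dv<2n$. The 0/1 matrix $\Gamma(A_d)$ has at most $2v\cdot rd/4\le rn$ rows and degree at most $s$. Its null space lies in that of $\Gamma(\Phi_d)$.

Given a null vector $z$, let $I$ hold its $\lfloor\delta_0^2dv/2\rfloor$ largest entries. Apply Lemma 1 repeatedly, with local matrix $\Phi_d$. Each application divides the size of the exceptional set by at least $\delta_0^3d/16\ge\sqrt d$. After $j\le1+4\log n/\log d$ applications, the set is empty. Hence

$$\|z\|_2\le(2K^2)^j\|z_{I^c}\|_2=O\big((2K^2)^j\big)\,\|z\|_1/\sqrt n .$$

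Deleting $dv-n$ columns completes the proof. ∎

## IV. RECOVERY OF APPROXIMATELY SPARSE SIGNALS

Let $A$, $M$ and $\Phi$ be as in Theorem 1, and put

$$\alpha=\frac{\delta_0}{16K^2},\qquad k=\lfloor\alpha n\rfloor.$$

We now allow measurement noise, so that $y=Ax+e$. The decoder first computes $b=My$, which satisfies $\|b-\Phi x\|_2\le s(n)\|e\|_2$. It then runs a subgradient method on the convex function

$$f(u)=\|u\|_1/\sqrt k+4K\|\Phi u-b\|_2 .$$

Geometrically decreasing steps are classical [24], and the use of sharpness for sparse recovery appears in [25]. We include the short analysis.

Fix a constant $L\ge\max\{2,\sqrt{n/k}+4K\|\Phi\|\}$, and put $\theta=\sqrt{1-L^{-2}}$. The algorithm receives $y$ and a number $R\ge\|x\|_2$.

**Algorithm 1.**

1. Compute $b=My$ and set $u_0=0$.
2. Given $u_i$, compute
$$g_i=\frac{\operatorname{sign}(u_i)}{\sqrt k}+4K\,\frac{\Phi^T(\Phi u_i-b)}{\|\Phi u_i-b\|_2},$$
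omitting the second term if $\Phi u_i=b$.
3. Set $u_{i+1}=u_i-\theta^iR\,g_i/L^2$ and return to step 2.

Each $g_i$ is a subgradient of $f$ at $u_i$, and $\|g_i\|_2\le L$.

**Lemma 4 (Sharpness).** *Let $E=\sigma_k(x)/\sqrt k+4K\|b-\Phi x\|_2$. For every $u$,*

$$f(u)-f(x)\ge2\|u-x\|_2-2E.$$

*Proof:* Put $z=u-x$. By (2) and the choice of $k$,

$$4\|z\|_2\le\|z\|_1/\sqrt k+4K\|\Phi z\|_2. \tag{7}$$

Let $I$ hold the $k$ largest entries of $x$. The triangle inequality gives

$$\|u\|_1-\|x\|_1\ge\|z\|_1-2\|z_I\|_1-2\sigma_k(x),$$

$$\|\Phi u-b\|_2-\|\Phi x-b\|_2\ge\|\Phi z\|_2-2\|b-\Phi x\|_2 .$$

Since $\|z_I\|_1\le\sqrt k\|z\|_2$, we obtain

$$f(u)-f(x)\ge\|z\|_1/\sqrt k+4K\|\Phi z\|_2-2\|z\|_2-2E.$$

Now apply (7). ∎

**Theorem 3 (Recovery guarantees).** *For the matrix $A$ of Theorem 1 and $k=\lfloor\alpha n\rfloor$, the following hold for every $x\in\mathbb R^n$.*

1. *Every minimizer $\hat x$ of $\|u\|_1$ subject to $Au=Ax$ satisfies*
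$$\|\hat x-x\|_2\le\sigma_k(x)/\sqrt k.$$
2. *Given $y=Ax+e$ and $R\ge\|x\|_2$, Algorithm 1 satisfies*
$$\|u_i-x\|_2\le\theta^iR+O\big(\sigma_k(x)/\sqrt k+s(n)\|e\|_2\big).$$
*Computing $u_i$ takes $O(n\,s(n)+i\,n\log^5n)$ operations.*

*Proof:* For 1), take $b=\Phi x$. Then $\Phi\hat x=b$ and $f(\hat x)\le f(x)$, so Lemma 4 gives the bound.

For 2), write $R_i=\theta^iR$ and $\zeta_i=\|u_i-x\|_2$. Suppose that $\zeta_i\le R_i$ and $R_i\ge2E$. Convexity and Lemma 4 give $\langle g_i,u_i-x\rangle\ge2\zeta_i-2E$. Therefore

$$\zeta_{i+1}^2\le\zeta_i^2-\frac{4R_i\zeta_i}{L^2}+\frac{3R_i^2}{L^2}.$$

The right side is convex in $\zeta_i$. Since $L\ge2$, it is at most $\theta^2R_i^2$ at both $\zeta_i=0$ and $\zeta_i=R_i$. Hence $\zeta_{i+1}\le R_{i+1}$.

By induction, $\zeta_i\le R_i$ up to and including the first index $i_0$, if any, with $R_{i_0}<2E$. The steps from then on have total length at most

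$$\frac{R_{i_0}}{L(1-\theta)}\le2LR_{i_0}.$$

Thus $\zeta_i\le\max\{R_i,(2+4L)E\}$ for all $i$. The operation count follows from Theorem 1. ∎

*Remarks:* Suppose, as in [1, Sec. IV], that all but $k$ entries of $x$ lie in $[-\lambda,\lambda]$. Part 1) gives a root-mean-square error of $O(\lambda)$ per coordinate, with no assumption on the amplitudes of the significant entries. More generally, the Cauchy–Schwarz inequality bounds the error by a constant times the best $k$-term approximation error in $\ell_2$.

## V. A LOWER BOUND ON THE DEGREE

We finally show that the degree must grow. The argument applies to every integer matrix and uses no randomness or expansion. Its main step is Lück's observation [19] that an integer matrix cannot have many tiny nonzero singular values.

**Theorem 4 (Bounded degree is impossible for integer matrices).** *For every $r\in(0,1)$ there is $c>0$ such that the following holds for large $n$. Let $A$ be an integer matrix with $n$ columns and rank at most $rn$, whose rows have $\ell_1$ norm at most $s$, where $s\ge2$. Then*

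$$\Delta(A)\ge c\sqrt{\frac{\log\log n}{\log s}} .$$

*Proof:* Put

$$\kappa=1-r,\qquad\Lambda=\frac{2s}{\kappa},\qquad\varepsilon^2=\frac{32\log\Lambda}{\log\log n}.$$

Since $\log\Lambda=O(\log s)$, it suffices to prove $\Delta(A)=\Omega(1/\varepsilon)$. As $\Delta(A)\ge1$, we may assume $\varepsilon<1$.

Keep only a basis of the rows. At most $\kappa n/2$ columns then have $\ell_1$ norm above $\Lambda$. Delete them, and call the result $A'$. Its null space has dimension at least $\kappa n/2$, and embeds in $\ker A$ by padding with zeros.

The integer positive semidefinite matrix $G=A'^TA'$ has norm and degree at most $\Lambda^2$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial. It is therefore at least 1.

Put $\eta=\Lambda^{-4/\varepsilon^2}=(\log n)^{-1/8}$. If $\nu$ eigenvalues lie in $(0,\eta]$, then $1\le\eta^\nu\Lambda^{2n}$. Hence $\nu\le\varepsilon^2n/2$.

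Let $P$ be the orthogonal projection onto $\ker A'$, and set

$$Q=(I-G/\Lambda^2)^q,\qquad q=\Big\lceil\frac{\Lambda^2}{\eta\varepsilon^2}\Big\rceil .$$

Summing over the nonzero eigenvalues $\mu$ of $G$, we get

$$\|P-Q\|_F^2=\sum_\mu(1-\mu/\Lambda^2)^{2q}\le\nu+ne^{-2/\varepsilon^2}\le\varepsilon^2n .$$

Because $\varepsilon<1$, we have $\Lambda^2\le(\log n)^{1/16}$. Also $\varepsilon^{-2}\le\log\log n$. It follows that $q\le\sqrt{\log n}$ for large $n$. Each column of $Q$ thus has at most $(\Lambda^2+1)^q\le\sqrt n$ nonzero entries.

Since $\|P\|_F^2\ge\kappa n/2$, some nonzero column $z$ of $P$ is within distance $\varepsilon\sqrt{2/\kappa}\,\|z\|_2$ of the corresponding column of $Q$. Apply the Cauchy–Schwarz inequality separately on and off the support of that column of $Q$. This gives

$$\|z\|_1\le\big(n^{1/4}+\varepsilon\sqrt{2n/\kappa}\big)\|z\|_2=O(\varepsilon\sqrt n)\,\|z\|_2 .$$

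As $z$ is a null vector, $\Delta(A)=\Omega(1/\varepsilon)$. ∎

*Remarks:* By Section II, a 0/1 matrix with at most $rn$ rows that supports (1) with $k=\Theta(n)$ and constant $C$ must have degree $(\log n)^{\Omega(1)}$. This holds for every decoder. In particular, no choice of the bounded-degree expander in [1] can give the Euclidean guarantee.

## VI. CONCLUSIONS

At any fixed compression ratio, bipartite graphs of degree $n^{o(1)}$ achieve the Euclidean recovery guarantee of dense matrices for a linear number of significant entries. Random sparse matrices of the same degree do not, and neither does any 0/1 matrix of bounded degree. The least degree that suffices for 0/1 matrices lies between $(\log n)^{\Omega(1)}$ and $\exp((\log n)^{1/2+o(1)})$. It remains open to close this gap, to decide the bounded-degree question for arbitrary real entries, and to make the construction explicit.
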